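# About the Number of Redundant Constraints Needed for Uniform Sum of Squares Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Schmüdgen relaxations over subsets of $[-1,1]^n$ given by $m$ polynomial inequalities of degree at most $d$, with $n,m,d$ fixed. We ask how many redundant inequalities must be added so that some relaxation order, independent of the coefficients, gives accuracy $\varepsilon$ for all normalized objectives of a fixed degree. The new inequalities may depend on the given ones in any way, but they use no new variables and do not depend on the objective. Suppose that their degree is bounded by a sufficiently large constant. For $n\le2$ a bounded number suffices for all $\varepsilon$ at once. For $n\ge3$ and $d\ge4n-2$ the worst-case number is exactly of order $\log^{n-1}(1/\varepsilon)$. The lower bound comes from an explicit one-parameter family with linear objectives, for which no description of bounded size and degree makes the relaxations converge uniformly.

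**Keywords:** parametric optimization, Schmüdgen's Positivstellensatz, redundant constraints, amoebas

## 1 Introduction

This paper concerns sum of squares relaxations, in the sense of Lasserre (2001), of the parametric problem

$$f^*(p)=\min_x f(x)\quad\text{s.t.}\quad g_i(x,p)\ge0,\quad i=1,\dots,m,$$

where the feasible sets and the parameter set are compact. The relaxation of order $k$ is

$$f_k^*(p)=\sup\Big\{b\ \Big|\ f-b=\sum_{\delta\in\{0,1\}^m}\sigma_\delta\, g^\delta(X,p),\ \ \sigma_\delta\in\Sigma[X],\ \ \deg(\sigma_\delta g^\delta)\le k\Big\}.$$

By Schmüdgen (1991), $f_k^*\to f^*$ pointwise. Lasserre (2010) obtained almost uniform convergence for a related scheme. Renner (2012, Th.5) states that $f_k^*\to f^*$ uniformly. He also states that, after $2n+1$ redundant constraints are added, accuracy $\varepsilon$ is reached at an order $O(1/\varepsilon)$ which does not depend on the coefficients (Renner, 2012, Cor.3).

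These statements do not hold as they stand. The bound for Pólya's exponent on which they rest omits the size of the coefficients. Moreover, Henrion et al. (2025) found a univariate family in which an almost feasible point makes the relaxations arbitrarily slow. In that family, however, one redundant linear constraint removes the difficulty. So Renner's idea leaves a question. Can a bounded number of well-chosen redundant constraints always make the convergence uniform?

We show that the answer is yes for $n\le2$ and no for $n\ge3$. For $n\ge3$, and for sufficiently large fixed degrees, uniform accuracy $\varepsilon$ costs $\Theta(\log^{n-1}(1/\varepsilon))$ redundant constraints in the worst case. With too few of them no relaxation order works. With enough of them the order $O(1/\varepsilon)$ stated by Renner suffices. As in his paper, the constraints use the original variables and are chosen before the objective. Otherwise one could add $f-f^*(p)\ge0$.

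For a fixed description, degree bounds were proved by Schweighofer (2004) and improved by Heijmans-Kuryatnikova et al. (2026). Zhao and Gan (2026) found the sharp order $\varepsilon^{-1/2}\log^2(1/\varepsilon)$ for Putinar certificates. The constants in these results depend on the description. The lower bounds of Stengle (1996), Henrion et al. (2025) and Zhao and Gan (2026) concern prescribed descriptions. Scheiderer (2005) rules out degree bounds for every description of a compact set of dimension at least two, but there the minimum of the polynomials is not bounded away from zero. Our lower bound holds at fixed accuracy and for all descriptions of a given size.

The proof makes the feasible sets collapse onto the complement of an orthant. It is classical that this complement is not basic. A tropical form of that fact appears in Jell et al. (2022, Rem.6.11). For a single polynomial on a grid, a logarithmic degree lower bound is due to Sherstov (2013). We prove a volume form of the obstruction, which can be summed over many constraints. Our matching construction uses the products of Newman (1964) in the manner of Beigel et al. (1995).

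## 2 Main result

We fix positive integers $n,m,d,d_0$ and use the following notation.

- $B=[-1,1]^n$. Distances are taken in the maximum norm, and $d_H$ is the Hausdorff distance.
- $\|f\|$ is the sum of the absolute values of the coefficients of $f$, and $\Sigma[X]$ is the set of sums of squares.
- For a tuple $g$ of polynomials, $K(g)=\{x\in B\mid g_i(x)\ge0\text{ for all }i\}$.
- $T_k(g)$ is the set of sums $\sum_\delta\sigma_\delta\hat g^\delta$ with $\sigma_\delta\in\Sigma[X]$ and all terms of degree at most $k$. Here $\hat g$ is $g$ extended by the $2n$ polynomials $1\pm X_j$, and $\delta$ runs over the 0/1 vectors.
- $\mathcal G$ is the set of $m$-tuples $g$ with $\deg g_i\le d$, $\|g_i\|=1$ and $K(g)\ne\emptyset$. Positive scaling changes neither $K(g)$ nor $T_k(g)$.
- A polynomial is *redundant* for $g$ if it is nonnegative on $K(g)$.
- A tuple $h$ of redundant polynomials is an *$(\varepsilon,k)$-repair* of $g$ if
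$$f-\min_{K(g)}f+\varepsilon\in T_k(g,h)\quad\text{for all $f$ with }\deg f\le d_0,\ \|f\|\le1.$$

For $n\ge3$ put $r=n-1$ and

$$W=X_n-\frac{X_1^2+\dots+X_r^2}{2r},\qquad g(X,p)=\Big(W-\frac14\Big)\prod_{j=1}^r\big((W-3jp)^2+p^2X_j\big).\tag{1}$$

The parameter set is $P=[0,1/(12n)]$, and $K(p)=K(g(X,p))$. The degree of $g$ in $X$ is $4n-2$.

**Theorem 1.** *Let $n\ge3$ and $D\ge1$. There are constants $c(n)>0$ and $c(n,D)>0$ with the following property. Let $p\in P\setminus\{0\}$ and $0<\varepsilon<1$. Let $h_1,\dots,h_M$ be nonzero polynomials of degree at most $D$ that are nonnegative on $K(p)$. Assume that*

$$\text{(a)}\quad M<c(n,D)\log^{n-1}\frac1\varepsilon\qquad\text{or}\qquad\text{(b)}\quad\sum_{i=1}^M(\deg h_i)^2<\frac1{8\pi^2}\log^2\frac1\varepsilon .$$

*Then there is a polynomial $f$ of degree one, with $\|f\|\le5n$ and $f\ge\varepsilon$ on $K(p)$, such that*

$$f-\varepsilon/2\in T_k(h)\quad\Longrightarrow\quad k\ge c(n)\log(\varepsilon/p).$$

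The list $h$ may contain $g(X,p)$ itself. Letting $p\to0$ gives the following.

**Corollary 2.** *Fix $n\ge3$, $M$ and $D$. For each $p\in P$ add to (1) and the constraints $1\pm X_j$, in any way, at most $M$ redundant constraints of degree at most $D$. Then there is an objective of degree at most one, independent of $p$, for which $f_k^*$ does not converge uniformly to $f^*$ on $P$.*

*Proof.* Choose $\varepsilon$ so small that (b) holds for all the enlarged descriptions. Let $p_\nu\to0$ with $p_\nu>0$, and let $f_\nu$ be the objectives from theorem 1. After passing to a subsequence, there is an $f$ of degree at most one with $\|f-f_\nu\|\le\varepsilon/8$ for all $\nu$. Then $f^*(p_\nu)\ge7\varepsilon/8$.

We also have $\varepsilon/8+f_\nu-f\in T_1$. So for $k\ge1$, the inequality $f_k^*(p_\nu)>5\varepsilon/8$ would give $f_\nu-\varepsilon/2\in T_k$. For fixed $k$ and large $\nu$ this is impossible. Hence $\sup_p(f^*(p)-f_k^*(p))\ge\varepsilon/4$ for every $k\geq 1$. $\square$

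After rescaling $B$ into $(-1,1)^n$, this contradicts Renner (2012, Th.2, Cor.3, Th.5), even if the constraints added there are replaced by any others of bounded number and degree. It also applies to Putinar's relaxations, since their certificates lie in $T_k$.

The number of constraints in theorem 1 has the right order.

**Theorem 3.** *There are constants $D_0$ and $C$, depending only on $n,m,d,d_0$, with the following property. For $g\in\mathcal G$, $0<\varepsilon\le1/3$ and $D\ge D_0$, there is an $(\varepsilon,k)$-repair of $g$ by at most*

$$C\Big(1+\frac{\log(1/\varepsilon)}{D}\Big)^{n-1}$$

*polynomials of degree at most $D$, where $k\le C\varepsilon^{-1/2}\log^C(1/\varepsilon)$. In particular $k=O(1/\varepsilon)$.*

In the plane one list of constraints serves all accuracies.

**Theorem 4.** *Let $n\le2$. There are $M$ and $D$, depending only on $m$ and $d$, with the following property. Every $g\in\mathcal G$ has a tuple $h$ of at most $M$ redundant polynomials of degree at most $D$ which, for every $d_0$ and every $0<\varepsilon\le1/3$, is an $(\varepsilon,k)$-repair with*

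$$k\le C(m,d,d_0)\,\varepsilon^{-1/2}\log(1/\varepsilon).$$

Thus every parametric problem on $B$ with $n\le2$ and nonempty feasible sets can be made to converge uniformly, at the rate $O(\log^2k/k^2)$. The coefficients of the added constraints need not be polynomial in the parameter.

Let $M(\varepsilon,D)$ be the least $M$ for which there is some $k$ such that every $g\in\mathcal G$ has an $(\varepsilon,k)$-repair by at most $M$ polynomials of degree at most $D$.

**Theorem 5.** *Let $d\ge4n-2$, let $0<\varepsilon\le1/3$, and let $D$ be sufficiently large in terms of $n,m,d,d_0$. The following hold, with constants that may depend on $n,m,d,d_0$.*

1. *If $n\le2$, then $M(\varepsilon,D)=O(1)$.*
2. *If $n\ge3$ and $D$ is fixed, then $M(\varepsilon,D)=\Theta(\log^{n-1}(1/\varepsilon))$ as $\varepsilon\to0$.*
3. *If $n=3$, then $1+M(\varepsilon,D)=\Theta\big((1+\log(1/\varepsilon)/D)^2\big)$ uniformly in $\varepsilon$ and $D$.*
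4. *If $n\ge3$ and $D=D(\varepsilon)$, then $M(\varepsilon,D)$ stays bounded as $\varepsilon\to0$ if and only if $D=\Omega(\log(1/\varepsilon))$.*

*Proof.* The upper bounds are theorems 3 and 4. For the lower bounds assume $D\ge d$ and $\varepsilon'=10n\varepsilon<1$. Larger $\varepsilon$ only affect the constants. Take $(\varepsilon,k)$-repairs of $(g(X,p),1,\dots,1)$ by at most $M=M(\varepsilon,D)$ polynomials, with $k$ independent of $p$. Every $f$ of degree one with $\|f\|\le5n$ and $f\ge\varepsilon'$ on $K(p)$ then satisfies $f-\varepsilon'/2\in T_k$. For small $p$ this contradicts the conclusion of theorem 1, so (a) and (b) both fail. Hence

$$M+1\ge c(n,D)\log^{n-1}(1/\varepsilon')\qquad\text{and}\qquad(M+1)D^2\ge\frac{\log^2(1/\varepsilon')}{8\pi^2}.\qquad\square$$

## 3 Proof of main theorems

### 3.1 Preliminaries

We quote four results. The *amoeba* of a polynomial $\varphi$ in two variables is the set of points $(\log|y_1|,\log|y_2|)$ with $y\in(\mathbb C^*)^2$ and $\varphi(y)=0$.

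**Theorem 6.** (Passare and Rullgård, 2004) *The area of the amoeba of $\varphi\ne0$ is at most $\pi^2$ times the area of its Newton polygon.*

**Theorem 7.** (Basu et al., 1996) *On the zero set in $\mathbb R^n$ of a nonzero polynomial of degree at most $D$, any $s\ge1$ polynomials of degree at most $D$ take at most $C(n,D)s^{n-1}$ different sign vectors.*

**Theorem 8.** (Bröcker and Scheiderer, see Bochnak et al., 1998, §6.5) *Let $Z$ be an algebraic set of dimension at most one over a real closed field. Every set $Z\cap\{v_1>0,\dots,v_s>0\}$ equals $Z\cap\{v<0\}$ for one polynomial $v$.*

**Theorem 9.** (Bröcker, 1992; Lion and Speissegger, 2004) *The Hausdorff limits of the members of a semi-algebraic family of nonempty compact subsets of $B$ form a semi-algebraic family.*

We also use standard facts from Bochnak et al. (1998): quantifier elimination, semi-algebraic choice, Łojasiewicz's inequality, the Krivine–Stengle Positivstellensatz and Hardt's triviality theorem. By the finiteness theorem, open (closed) semi-algebraic sets are finite unions of basic open (closed) sets. A nonempty semi-algebraic set $\Gamma$ satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$. A positive semi-algebraic function of $\rho>0$ exceeds some power $\rho^L$ for all small $\rho$.

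Finally, let $Q$ be a fixed box with interior in $\mathbb R^n$. For $\varphi\ne0$ of degree at most $D$, the Remez inequality of Brudnyi and Ganzburg (1973) gives

$$\operatorname{vol}\{y\in Q\mid|\varphi(y)|\le\theta\|\varphi\|\}\le C(Q,D)\,\theta^{1/D}\qquad(\theta\geq 0).\tag{2}$$

For $k\ge1$ and polynomials $t$ and $uv$ of degree at most $k$, we have

$$\|t\|\le C(Q)^k\int_Q|t|,\qquad\|u\|\,\|v\|\le2^{nk}\|uv\|.\tag{3}$$

The first bound follows by expanding $t$ in the Legendre polynomials of $Q$. The second is from Mahler (1962).

### 3.2 Main part: the lower bound

For $t\in\mathbb R^r$ and $\omega\in\{\pm1\}^r$ write $\omega e^t=(\omega_1e^{t_1},\dots,\omega_re^{t_r})$, and let $\mathbf 1=(1,\dots,1)$. For a real polynomial $\varphi$ put

$$\Omega(\varphi)=\{t\in\mathbb R^r\mid\varphi(e^t)<0\le\varphi(\omega e^t)\text{ for all }\omega\ne\mathbf 1\}.$$

**Lemma 10.** *For $r\ge2$ and $D\ge1$ there is a finite $V(r,D)>0$ such that $\operatorname{vol}\Omega(\varphi)\le V(r,D)$ whenever $\deg\varphi\le D$. One can take $V(2,D)=\pi^2D^2/2$.*

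*Proof.* We may assume $\varphi\neq0$. Write $\varphi=\sum_{\alpha\in A}a_\alpha Y^\alpha$ with all $a_\alpha\ne0$, and put $w_\alpha(t)=|a_\alpha|e^{\alpha\cdot t}$. Define

$$\mu_0(t)=\max_\alpha w_\alpha(t),\qquad\mu_1(t)=\max_{\alpha_0,\dots,\alpha_r}\ \min_iw_{\alpha_i}(t),\qquad\theta(t)=\frac{\mu_1(t)}{\mu_0(t)}.$$

The second maximum is over affinely independent tuples in $A$, and it is $0$ if there are none.

*Step 1.* Fix $t$. Among the exponents with $w_\alpha(t)>\mu_1(t)$ there are no $r+1$ affinely independent ones. So they lie in a hyperplane $v\cdot\alpha=b$, with $v\in\mathbb Z^r$ primitive and $b\in\mathbb Z$. The sign vector $\tau=((-1)^{v_j})_j$ differs from $\mathbf 1$, and $\tau^\alpha=(-1)^b$ on the hyperplane. Hence for every $\omega$,

$$|\varphi(\tau\omega e^t)-(-1)^b\varphi(\omega e^t)|\le2|A|\mu_1(t).$$

Let $t\in\Omega(\varphi)$. If $b$ is even, take $\omega=\mathbf 1$. If $b$ is odd, take $\omega\notin\{\mathbf 1,\tau\}$, which is possible because $r\ge2$. In both cases there is no cancellation between the two terms on the left. Thus

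$$\min_\omega|\varphi(\omega e^t)|\le2|A|\,\theta(t)\mu_0(t)\qquad\text{for }t\in\Omega(\varphi).\tag{4}$$

*Step 2.* Let $s\in\mathbb Z^r$ and $Q_s=s+[0,1]^r$. On $Q_s$ the functions $\mu_0$ and $\mu_1$ vary by a factor of at most $e^D$. The polynomial $y\mapsto\varphi(\omega e^sy)$ has norm at least $\mu_0(s)$. Apply (2) to it on $[1,e]^r$, and substitute $y=e^{t-s}$. By (4),

$$\operatorname{vol}(\Omega(\varphi)\cap Q_s)\le C\theta(s)^{1/D}\le C'\int_{Q_s}\theta^{1/D},$$

where $C$ and $C'$ depend only on $r$ and $D$.

*Step 3.* If $\theta(t)\ge e^{-\Lambda}$, then some affinely independent tuple satisfies $|\log(w_{\alpha_i}(t)/w_{\alpha_0}(t))|\le\Lambda$ for $i=1,\dots,r$. These conditions define a parallelepiped. Its volume is at most $(2\Lambda)^r$, because the determinant of the vectors $\alpha_i-\alpha_0$ is a nonzero integer. Therefore

$$\int_{\mathbb R^r}\theta^{1/D}\le\int_0^\infty|A|^{r+1}(2\Lambda)^r\,\frac{e^{-\Lambda/D}}D\,d\Lambda=|A|^{r+1}\,r!\,(2D)^r.$$

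Since $|A|\le(D+1)^r$, summing step 2 over $s$ proves the first claim.

*The case $r=2$.* Let $t$ lie outside the amoeba of $\varphi$. Then

$$\frac{\varphi(e^{t+iu})}{|\varphi(e^{t+iu})|}=e^{i(\alpha\cdot u+\vartheta(u))}\qquad(u\in\mathbb R^2),$$

with $\alpha\in\mathbb Z^2$ and $\vartheta$ real, continuous and $2\pi$-periodic in each variable. As $\varphi$ is real, $\vartheta(u)+\vartheta(-u)$ lies in $2\pi\mathbb Z$, so it equals the constant $2\vartheta(0)$. For $u\in\{0,\pi\}^2$ periodicity gives $\vartheta(u)=\vartheta(-u)$, hence $\vartheta(u)=\vartheta(0)$. Thus

$$\operatorname{sign}\varphi(\omega e^t)=\omega^\alpha\operatorname{sign}\varphi(e^t).$$

The product of these four signs is $+1$, so $t\notin\Omega(\varphi)$. Therefore $\Omega(\varphi)$ lies in the amoeba, and theorem 6 applies. $\square$

*Proof of theorem 1.* At a point of $B$, the $j$-th factor of the product in (1) can be nonpositive only if $x_j\le0$ and $|W-3jp|\le p$. These $r$ slabs are disjoint and lie in $\{0<W<1/4\}$. For $y\in[-1,1]^r$ let

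$$z(y)=\Big(y,\ \frac1{2r}\sum_jy_j^2\Big),$$

so that $W(z(y))=0$. We obtain three facts.

1. $K(p)$ contains the box $Q=[-1,1]^r\times[3/4,1]$.
2. If $y_j\le0$, then $z(y)+(0,\dots,0,3jp)\in K(p)$.
3. At every $x\in K(p)$, either $W\ge1/4$, or $W>0$ and $x_j\le0$ for some $j\le r$.

Scale $h_i$ so that $\max_B|h_i|=1$, and put $d_i=\deg h_i$. Markov's inequality gives $|\partial h_i/\partial X_n|\le d_i^2$ on $B$. By the second fact, the polynomial

$$\varphi_i(Y)=h_i(z(Y))+3rd_i^2p$$

is nonnegative on $[-1,1]^r\setminus(0,1]^r$. Its degree is at most $2d_i$. So every $t$ in the cube $[\frac12\log\varepsilon,0]^r$ with $\varphi_i(e^t)<0$ belongs to $\Omega(\varphi_i)$.

In case (a) take $c(n,D)=2^{-r}/V(r,2D)$. Then the sets $\Omega(\varphi_i)$ have total volume less than that of the cube. In case (b) set $t_3=\dots=t_r=0$ and use lemma 10 in the two remaining variables. The total area is at most $2\pi^2\sum_id_i^2<\frac14\log^2(1/\varepsilon)$, which is the area of the square. In both cases we find a point $a\in[\sqrt\varepsilon,1]^r$ with

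$$h_i(z(a))\ge-3rd_i^2p\qquad\text{for all }i.\tag{5}$$

Now put

$$f=2rW+\sum_{j=1}^r(X_j-a_j)^2=2rX_n-2\sum_{j=1}^ra_jX_j+\sum_{j=1}^ra_j^2.$$

Then $\|f\|\le5r$ and $f(z(a))=0$. By the third fact, $f\ge\varepsilon$ on $K(p)$.

Suppose that $f-\varepsilon/2=\sum_\delta t_\delta$, where the terms $t_\delta=\sigma_\delta\hat h^\delta$ have degree at most $k$. Then $k\ge1$. Each $t_\delta$ is nonnegative on $Q$. Integrating over $Q$ and using (3) gives $\sum_\delta\|t_\delta\|\le C^k$, with $C$ depending only on $n$.

If $t_\delta(z(a))<0$, then $t_\delta=h_iu$ for a polynomial $u$ and an index $i$ with $h_i(z(a))<0$ and $d_i\le k$. Since $\|h_i\|\ge1$, (3) gives $|u(z(a))|\le2^{nk}\|t_\delta\|$. Evaluating the certificate at $z(a)$ and using (5), we get

$$\varepsilon/2\le3rk^2p\,2^{nk}C^k.$$

Hence $k\ge c(n)\log(\varepsilon/p)$. $\square$

### 3.3 From refutations to certificates

From now on, implied constants depend only on $n,m,d,d_0$, and $\ell=\log(1/\varepsilon)\ge1$. Let $g\in\mathcal G$, $\deg f\le d_0$ and $\|f\|\le1$. Put

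$$\gamma=\varepsilon/6,\qquad F=\tfrac13\big(f-\min_{K(g)}f\big)+\gamma.$$

To obtain a repair we must show $F+\gamma\in T_k(g,h)$. We have $F\ge\gamma$ on $K(g)$ and $\gamma\le\|F\|\le1$. In particular $F$ is $d_0$-Lipschitz on $B$, so

$$x\in B,\ F(x)\le\gamma/2\quad\Longrightarrow\quad\operatorname{dist}(x,K(g))\ge\frac\gamma{2d_0}.\tag{6}$$

Let $S$ be a tuple of polynomials. The *degree* of a representation $\sum_\delta\sigma_\delta\hat S^\delta$ is the largest degree of a term. Its *weight* is $\sum_\delta\|\sigma_\delta\|\prod_i\|\hat S_i\|^{\delta_i}$. Weights are subadditive and submultiplicative. A *refutation* of $S$ is a representation of $-1$, and its *cost* is its degree plus $\log(1+\text{weight})$.

The next lemma adapts known techniques. Part (ii) is the usual case distinction for Positivstellensatz identities, see Lombardi et al. (2020). For a fixed description, Zhao and Gan (2026) combine a Stengle identity of controlled size with Chebyshev polynomials, as we do in (i) and (iii).

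**Lemma 11.**

(i) *Let $S$ consist of $s$ polynomials of degree at most $D$ and norm at most $2$. Let $0<\eta\le1/3$, and suppose $\min_iS_i\le-\eta$ on $B$. Then $S$ has a refutation of cost at most $C(n,s,D)\log(1/\eta)$.*

(ii) *If $(S,v)$ and $(S,-v)$ have refutations of costs $\kappa$ and $\kappa'$, then $S$ has one of cost at most $\kappa+\kappa'$.*

(iii) *If $(S,-F)$ has a refutation of cost $\kappa$, then $F+\gamma\in T_k(S)$ with $k=O(\varepsilon^{-1/2}(\kappa+\ell))$.*

*Proof.* (i) The pairs $(S,\eta)$ with $0\le\eta\le1/3$ that satisfy the other hypotheses form a compact semi-algebraic set. Write it as a finite union of basic closed sets, and fix one of them. Regard $X$, $\eta$ and the coefficients of $S$ as variables. The inequalities of this basic set, together with $\hat S\ge0$ and $\eta\ne0$, have no solution. By the Positivstellensatz, some $-\eta^{2L}$ lies in the preordering generated by the weak inequalities.

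Now substitute the values of $\eta$ and of the coefficients. The inequalities of the basic set become nonnegative constants, and we get a representation of $-\eta^{2L}$ of bounded degree and weight. Divide it by $\eta^{2L}$.

(ii) Write the refutations as $-1=t_0+t_1v$ and $-1=t_0'-t_1'v$, with $t_i,t_i'$ represented in terms of $S$. Then $(1+t_0)(1+t_0')=-t_1t_1'v^2$, so

$$-1=t_0+t_0'+t_0t_0'+t_1t_1'v^2.$$

The new degree is at most the sum of the old ones, and the new value of $1+\text{weight}$ is at most the product of the old ones.

(iii) The refutation reads $sF=1+t$, with $s,t\in T_\kappa(S)$ and $\|s\|\le\Lambda:=e^\kappa/\gamma$. Every polynomial $u$ satisfies $\|u\|\pm u\in T_{\deg u}$. This follows by induction from

$$1\pm X_jX^\alpha=\tfrac12(1+X_j)(1\pm X^\alpha)+\tfrac12(1-X_j)(1\mp X^\alpha).$$

Hence $\Lambda-s\in T_\kappa$ and $1\pm F\in T_{d_0}$. By the Markov–Lukács theorem, $\psi(F)\in T_{d_0\deg\psi}$ for every univariate $\psi$ that is nonnegative on $[-1,1]$.

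Let $\chi(y)$ be the square of the Chebyshev polynomial of degree $\nu$, evaluated at $1-2y$. Then $\chi\le1$ on $[0,1]$, and $\chi(y)\ge\frac14(1+\sqrt{2\gamma})^{2\nu}$ for $y\le-\gamma/2$. Choose $\nu=O(\varepsilon^{-1/2}(\kappa+\ell))$ so that the last bound is at least $2\Lambda/\gamma$. Then both

$$1-y\chi(y)\qquad\text{and}\qquad\psi(y)=y+\frac\gamma2+\frac\gamma{2\Lambda}\chi(y)$$

are nonnegative on $[-1,1]$. The claim follows from the identity

$$F+\gamma=\psi(F)+\frac\gamma{2\Lambda}\Big((\Lambda-s)+s\big(1-F\chi(F)\big)+t\chi(F)\Big).\qquad\square$$

### 3.4 The upper bound

We first describe the points far from $K(g)$ with a margin that does not depend on $g$.

**Lemma 12.** *There are $N,d_1,L\ge1$, $\rho_0>0$ and a collection $\mathcal J$ of nonempty subsets of $\{1,\dots,N\}$, depending only on $n,m,d$, with the following property. For $g\in\mathcal G$ and $0<\rho\le\rho_0$ there are polynomials $u_1,\dots,u_N$, of degree at most $d_1$ and norm at most $1$, such that $w=\max_{J\in\mathcal J}\min_{j\in J}u_j$ satisfies*

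$$w\le0\ \text{ on }K(g),\qquad w(x)\ge\rho^L\ \text{ for all }x\in B\text{ with }\operatorname{dist}(x,K(g))\ge3\rho.$$

*Proof.* Let $g$ range for a moment over all $m$-tuples of degree at most $d$. Consider the triples $(x,g,\rho)$ such that no point of $K(g)$ has distance at most $\rho$ from $x$. They form a semi-algebraic set, which is open because $B$ is compact. By the finiteness theorem it equals $\{\tilde w>0\}$, where $\tilde w=\max_{J\in\mathcal J}\min_{j\in J}\tilde u_j$ for polynomials $\tilde u_j(x,g,\rho)$. Scale these so that $\|\tilde u_j(\cdot,g,\rho)\|\le1$ for $g\in\mathcal G$ and $0<\rho\le1$.

Let $\beta(g,\rho)>0$ be the minimum of $\tilde w(x,g,\rho)$ over the $x\in B$ with $\operatorname{dist}(x,K(g))\ge2\rho$, or $1$ if there are none. Put

$$\beta(\rho)=\inf_{g\in\mathcal G}\ \sup\{\beta(g',\rho)\mid g'\in\mathcal G,\ d_H(K(g),K(g'))\le\rho\}.$$

The nonempty compact subsets of $B$ form a compact metric space. So finitely many sets $K(g')$ form a $\rho$-net for all the $K(g)$, and $\beta(\rho)>0$. As $\beta$ is semi-algebraic, $\beta(\rho)>\rho^L$ for some $L$ and all small $\rho$.

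Given $g$, choose $g'$ with $d_H(K(g),K(g'))\le\rho$ and $\beta(g',\rho)>\rho^L$. Take $u_j=\tilde u_j(\cdot,g',\rho)$. Points of $K(g)$ are within $\rho$ of $K(g')$. Points at distance at least $3\rho$ from $K(g)$ are at distance at least $2\rho$ from $K(g')$. This gives both claims. $\square$

The idea is now to sort the points of $B$ by the orders of magnitude of the $u_j$. New constraints are needed only where $g$ is almost satisfied. Such points lie near a hypersurface, and this gives the exponent $n-1$.

*Proof of theorem 3.* Apply lemma 12 with $\rho=\min\{\rho_0,\gamma/(6d_0)\}$. Put $\xi_i=(1+1/N)^{-i}$ for $i\in\mathbb Z$. Let $I=O(\ell)$ be minimal with $\xi_I\le\rho^L/2$. Put

$$D_0=6Nd_1,\qquad\lambda=\min\{I,\lfloor D/D_0\rfloor\}.$$

For small $\eta>0$ let $Z$ be the zero set in $B$ of the nonzero polynomial $\prod_ig_i(g_i+\eta)$. Suppose $x\in B$ and $-\eta<g_i(x)<0$. By (2), a subcube of $B$ of side $C_1\eta^{1/(nd)}$ that contains $x$ also contains a point with $|g_i|>\eta$, for a suitable constant $C_1$. By the intermediate value theorem, $x$ is then within $C_1\eta^{1/(nd)}$ of $Z$. We fix $\eta$ with $\log(1/\eta)=O(\ell)$ and

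$$\eta\le\gamma/2,\qquad\eta+d_1C_1\eta^{1/(nd)}<\frac{\xi_I}{2N}.\tag{7}$$

*The new constraints.* For $y\in\mathbb R$ let $b(y)$ be the number of multiples $i$ of $\lambda$ with $1\le i\le I$ and $\xi_i>y$. Put

$$\Xi(y)=\{\xi_i\mid1\le i\le I,\ \ \lambda b(y)\le i\le\lambda b(y)+\lambda+1\}.$$

This set has at most $3\lambda$ elements. For $1\le i\le I$ we have

$$\operatorname{dist}(y,[\xi_i,\xi_{i-1}])<\frac{\xi_I}{2N}\quad\Longrightarrow\quad\xi_{i+1}<y<\xi_{i-2}\quad\Longrightarrow\quad\xi_i\in\Xi(y).\tag{8}$$

For $z\in Z$ and $J\in\mathcal J$ define

$$U_j=\prod_{\xi\in\Xi(u_j(z))}(u_j-\xi)^2,\qquad V_j=\prod_{\xi\in\Xi(u_j(z))}(u_j+\xi)^2,$$

$$h_{z,J}=\sum_{j\in J}U_j\prod_{i\in J\setminus\{j\}}V_i-\prod_{j\in J}V_j.$$

At a point of $K(g)$, some $j\in J$ has $u_j\le0$ and hence $U_j\ge V_j$. So $h_{z,J}$ is redundant. Its degree is at most $6\lambda Nd_1\le D$.

Let $h$ consist of the distinct $h_{z,J}$ and the redundant polynomials $1\pm u_j$. This tuple does not depend on $f$. The polynomial $h_{z,J}$ depends on $z$ only through the signs at $z$ of at most $NI/\lambda$ polynomials $u_j-\xi_i$. By theorem 7, the length of $h$ is

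$$O\big((I/\lambda)^{n-1}\big)=O\big((1+\ell/D)^{n-1}\big).$$

*The certificate.* The points $\xi_I,\dots,\xi_1$ cut $[-1,1]$ into $I+1$ closed intervals. A *cell* is a choice of one interval for each $u_j$, expressed by $2N$ inequalities. We claim that, for each cell, the system formed by $g$, $h$, $-F$ and these inequalities has a refutation of cost $O(\ell^2)$.

Let $S$ be this system without $h$. If $\min_iS_i\le-\eta$ on $B$, the claim follows from lemma 11(i). Otherwise there is an $x\in B$ at which all entries of $S$ exceed $-\eta$. By (6), $\operatorname{dist}(x,K(g))\ge3\rho$. This has two consequences.

First, $-\eta<g_i(x)<0$ for some $i$, so there is a $z\in Z$ within $C_1\eta^{1/(nd)}$ of $x$. Second, there is a $J\in\mathcal J$ with $u_j(x)\ge\rho^L>\xi_I+\eta$ for all $j\in J$. So for $j\in J$ the chosen interval is not $[-1,\xi_I]$. By (7) and (8), its left endpoint belongs to $\Xi(u_j(z))$.

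Fix $j\in J$ and call this endpoint $\xi$. The two inequalities of the cell for $u_j$ are $v=u_j-\xi\ge0$ and $v'=\xi/N-v\ge0$. For $\xi'\in\Xi(u_j(z))$ we have

$$\begin{aligned}
(u_j+\xi)^2&=4N^2(u_j-\xi)^2+(v+2Nv')\big(2\xi+(2N+1)v\big),\\
(u_j+\xi')^2&=(u_j-\xi')^2+4\xi'(v+\xi),\\
(u_j+\xi')^2&=\xi_I^2+(v+\xi+\xi'-\xi_I)(v+\xi+\xi'+\xi_I).
\end{aligned}$$

Write $a\succeq b$ if $a-b$ has a representation, in the inequalities of the cell, of degree $O(\lambda)$ and weight $e^{O(\lambda)}$. Multiplying the first identity by the second for all $\xi'\ne\xi$ gives $V_j\succeq4N^2U_j$. Multiplying the third over all $j$ and $\xi'$ gives $\prod_{j\in J}V_j\succeq\xi_I^{6\lambda N}$. Consequently

$$-h_{z,J}\succeq\Big(1-\frac{|J|}{4N^2}\Big)\prod_{j\in J}V_j\succeq\tfrac12\xi_I^{6\lambda N}.$$

Add $h_{z,J}$ to this representation and divide by $\frac12\xi_I^{6\lambda N}$. The result is a refutation of cost $O(\lambda\ell)=O(\ell^2)$, which proves the claim.

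The $(I+1)^N$ cells arise from successive case distinctions on the signs of the $u_j-\xi_i$. The outer inequalities $1\pm u_j$ are already in $h$. By lemma 11(ii), the system $(g,h,-F)$ has a refutation of cost $O(\ell^{N+2})$. Lemma 11(iii) then gives $k=O(\varepsilon^{-1/2}\ell^{N+2})$. $\square$

### 3.5 The plane

In the plane the feasible sets cannot collapse onto a non-basic set.

**Lemma 13.** *Let $n\le2$. There are $M_1$ and $D_1$, depending only on $m$ and $d$, such that every Hausdorff limit of sets $K(g)$, $g\in\mathcal G$, equals $K(q)$ for an $M_1$-tuple $q$ of polynomials of degree at most $D_1$ and norm at most $1$.*

*Proof.* Let $K(g^\nu)\to H$. We may assume $g^\nu\to g$, where $\|g_i\|=1$. Then

$$\{x\in B\mid g_i(x)>0\text{ for all }i\}\subseteq H\subseteq K(g).$$

So $K(g)\setminus H$ lies in the zero set $Z$ of $G=\prod_ig_i\ne0$, and $\dim Z\le1$. It suffices to add to $g$ polynomials that are nonnegative on $H$, such that one of them is negative at each point of $Z\setminus H$.

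By the finiteness theorem and theorem 8, $Z\setminus H$ is a finite union of sets $Z\cap\{v<0\}$. Fix such a $v$. On the closed bounded set $H\cap\{v\le0\}$, the equation $G=0$ implies $v=0$. Łojasiewicz's inequality gives $|v|^{2i+1}\le cG^2$ on this set, for some $i$ and some $c>0$. Then $v^{2i+1}+cG^2$ is nonnegative on $H$ and negative on $Z\cap\{v<0\}$.

The preceding paragraph is valid over every real closed field, for every closed bounded semi-algebraic $H$ and every $G\ne0$. Our limits $H$ lie in one semi-algebraic family by theorem 9, and $\deg G\le md$. The existence of a given number of such polynomials of a given degree is a first-order property of the parameters of $H$ and $G$. So the compactness theorem of first-order logic bounds their number and degree. $\square$

Next we make the descriptions depend continuously on the sets, piece by piece. The statement is close to results of Walsberg (2015) on definable metric spaces.

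**Lemma 14.** *Let $\mathcal S$ be a semi-algebraic set of tuples $q$, of fixed length and bounded degree, whose sets $K(q)$ are nonempty and pairwise distinct. Then $\mathcal S$ is a finite union of semi-algebraic sets within each of which $K(q^\nu)\to K(q)$ implies $q^\nu\to q$.*

*Proof.* The function $d_H(q,q')=d_H(K(q),K(q'))$ is a semi-algebraic metric on $\mathcal S$. Let $\mathcal S'$ be the semi-algebraic set of those $q$ for which the implication fails for some sequence in $\mathcal S$. The set $\mathcal S\setminus\mathcal S'$ has the required property. By induction on $s=\dim\mathcal S$, it suffices to show $\dim\mathcal S'<s$.

Suppose $\dim\mathcal S'=s$. By Hardt's theorem, $\mathcal S'$ contains a compact semi-algebraic set $\Delta$ of dimension $s$ on which $q\mapsto K(q)$ is continuous. By compactness, $d_H$ induces the Euclidean topology on $\Delta$. For $q\in\mathcal S\setminus\Delta$ choose semi-algebraically a $d_H$-nearest point $\pi(q)\in\Delta$. The set

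$$\Gamma=\{(\pi(q),d_H(q,\pi(q)))\mid q\in\mathcal S\setminus\Delta\}\subseteq\Delta\times(0,\infty)$$

has dimension at most $s$.

Let $q\in\Delta$. There are $q^\nu\in\mathcal S$ with $d_H(q^\nu,q)\to0$ that stay away from $q$ in the Euclidean metric. They eventually lie outside $\Delta$. Since $d_H(\pi(q^\nu),q)\le2d_H(q^\nu,q)$, we get $\pi(q^\nu)\to q$. Hence $\Delta\times\{0\}\subseteq\overline\Gamma\setminus\Gamma$. This contradicts $\dim(\overline\Gamma\setminus\Gamma)<s$. $\square$

*Proof of theorem 4.* Being a Hausdorff limit of sets $K(g)$, $g\in\mathcal G$, is a first-order condition on $K(q)$. By lemma 13 and semi-algebraic choice, there is a semi-algebraic set $\mathcal S$ of tuples as in that lemma which contains exactly one description of each limit. Split it into nonempty pieces $\mathcal S_1,\dots,\mathcal S_s$ by lemma 14.

For $g\in\mathcal G$ and $q\in\overline{\mathcal S_a}$ put

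$$\Phi_a(g,q)=\lim_{\theta\downarrow0}\ \inf\{d_H(K(g),K(q'))\mid q'\in\mathcal S_a,\ |q'-q|<\theta\}.$$

This function is lower semicontinuous in $q$, so it has a minimizer $q_a$ in the compact set $\overline{\mathcal S_a}$. Let $h$ consist of the polynomials $v-\min_{K(g)}v$, where $v$ runs through the entries of $q_1,\dots,q_s$. These are $sM_1$ redundant polynomials of degree at most $D_1$ and norm at most $2$.

Let $\beta(\rho)$ be the infimum of $\max_i(-h_i(x))$ over all $g\in\mathcal G$, all choices of the minimizers, and all $x\in B$ with $\operatorname{dist}(x,K(g))\ge\rho$. We claim that $\beta(\rho)>0$ for $\rho>0$.

If not, there are such data $g^\nu,q_a^\nu,h^\nu,x^\nu$ with $\liminf_\nu\min_ih_i^\nu(x^\nu)\ge0$. Passing to a subsequence, we may assume $x^\nu\to x$ and $K(g^\nu)\to K(q)$, with $q\in\mathcal S_a$ for some $a$. Then $x\notin K(q)$, and

$$\Phi_a(g^\nu,q_a^\nu)\le\Phi_a(g^\nu,q)\le d_H(K(g^\nu),K(q))\to0.$$

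So there are $\tilde q^\nu\in\mathcal S_a$ with $|\tilde q^\nu-q_a^\nu|\to0$ and $K(\tilde q^\nu)\to K(q)$. Lemma 14 gives $\tilde q^\nu\to q$, hence $q_a^\nu\to q$. Some entry $v$ of $q$ is negative at $x$. The corresponding entry of $h^\nu$, evaluated at $x^\nu$, tends to $v(x)-\min_{K(q)}v<0$. This contradiction proves the claim.

The function $\beta$ is positive, nondecreasing and semi-algebraic. So $\beta(\rho)\ge\rho^L$ on $(0,1/2]$ for some $L$. Take $\rho=\gamma/(2d_0)$ and $\eta=\min\{\gamma/2,\rho^L\}$. By (6), at each point of $B$ some entry of $(h,-F)$ is at most $-\eta$. Lemma 11(i) gives a refutation of cost $O(\ell)$, and lemma 11(iii) gives $k=O(\varepsilon^{-1/2}\ell)$. $\square$

## 4 Conclusion

For $n\le2$, a bounded number of redundant constraints of bounded degree always makes the Schmüdgen relaxations converge uniformly in the parameter. For $n\ge3$ this fails, as long as the constraints use the original variables and do not depend on the objective. For sufficiently large fixed degrees, the worst-case number needed for uniform accuracy $\varepsilon$ is then $\Theta(\log^{n-1}(1/\varepsilon))$.

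Two points remain open. The constants in theorems 3 and 4 come from compactness and quantifier elimination, and we have not made them explicit. Also, we know the exact joint dependence on the number and the degree of the constraints for $n=3$, but not for $n\ge4$. A bound $V(r,D)=O(D^r)$ in lemma 10 would show that theorem 3 is sharp in both quantities for every $n\ge3$.
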